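# DOPE Revisited: A Short Proof of the Regret Bound for Safe Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

The DOPE algorithm of Bura, HasanzadeZonuzy, Kalathil, Shakkottai and Chamberland learns an unknown finite-horizon constrained Markov decision process while, with high probability, satisfying the constraint in every episode. Up to lower-order terms, its regret is $\tilde O(SH^3\sqrt{AK}/\Delta)$, where $S$, $A$ and $K$ count states, actions and episodes, $H$ is the horizon, and $\Delta$ is the safety margin of a known baseline policy. We give a short proof of this theorem for the unmodified algorithm. The main step is a one-sided comparison between two transition models, proved by backward induction. Used in one direction it gives safety, and used in the other it bounds the exploration bonus under the optimistic model. The proof has explicit constants and reduces the additive lower-order term from $\tilde O(S^4AH^9/\Delta^2)$ to $\tilde O(S^3AH^5/\Delta)$. A separate example shows that the exponent of $S$ in this term is optimal for DOPE.

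## 1 Introduction

A constrained Markov decision process (CMDP) describes a controller that minimizes one cost while keeping another, such as energy use or risk, within a budget. When the dynamics are unknown, the controller has to experiment, and safe exploration requires the experiments to respect the budget too. Bura et al. [3] showed that their Doubly Optimistic and Pessimistic Exploration (DOPE) algorithm does this with regret $\tilde O(SH^3\sqrt{AK}/\Delta)$. How much machinery does this guarantee need?

The difficulty is that DOPE evaluates a large exploration bonus under a model of its own choosing, whereas visit counts grow under the true model. The usual value difference bound between the two models scales with the size of the bonus and is too weak. The proof in [3] therefore follows Efroni et al. [5] and separates a second-order term, a transition error multiplied by a value error. It controls this term through optimism at every intermediate state, a telescoping inequality over the steps, and two nested inequalities of the form $X\le a+b\sqrt X$. It also imports counting and confidence-set lemmas from [4, 5, 7].

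**Table 1.** Analyses with no constraint violation. Constants and logarithms are omitted. The bound of [18] is converted by taking $SH$ layered states.

| Analysis | Algorithm | Leading term | Additive term | Treatment of model error |
|---|---|---|---|---|
| [11] | OptPess-LP | $S^{3/2}H^3\sqrt{AK}/\Delta$ | $S^3AH^5/\min\{\Delta,\Delta^2\}$ | Hoeffding radii |
| [3] | DOPE | $SH^3\sqrt{AK}/\Delta$ | $S^4AH^9/\Delta^2$ | Second-order term, two quadratic inequalities |
| [16] | DOPE+ | $SH^{5/2}\sqrt{AK}/\Delta$ | $S^3AH^5/\Delta^2$ | Second-order term, law of total variance |
| [18] | S-OPS | $SH^3\sqrt{AK}/\Delta$ | $S^3AH^4/\Delta$ | Upper occupancy bounds |
| Here | DOPE | $SH^3\sqrt{AK}/\Delta$ | $S^3AH^5/\Delta$ | One backward induction |

Our observation is that the regret of an episode is at most $4H/\Delta$ times the expected bonus under the optimistic model. The bonus is nonnegative, so we only need its value up to a constant factor, and we can afford to lose a factor $1+1/H$ at each step. That loss absorbs the square-root part of the confidence radius. What remains is inversely proportional to the visit count and has a logarithmic sum. The second-order term, its two supporting lemmas and both quadratic inequalities are no longer needed.

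**Related Work.**

**Safe exploration:** Mixing an optimal policy with the baseline to prove optimism appears in Pacchiano et al. [13] for bandits and in [11, 3] for CMDPs. Our Lemma 10 is a condensed form of that argument. Yu et al. [16] gain a factor $\sqrt H$ by changing the bonuses and using a variance analysis. Zuo and Stradi [18] obtain the rate of DOPE, even for adversarial losses, for the mirror descent algorithm S-OPS of [15]. For DOPE itself we know of no proof other than [3].

**Multiplicative comparison of models:** The devices behind our main lemma are known. Its additive case is the simulation lemma of Kearns and Singh [8]. Losing $1+1/H$ per step is familiar from Azar et al. [2], and entrywise multiplicative comparisons of kernels are used in [14, 17, 9]. The closest statement is the value change of measure of Levy et al. [10, Lemma 4.1], which builds on [6] and has a squared Hellinger error term. We use an elementary variant that covers both the additive and the multiplicative case. Our contribution is to reduce the analysis of DOPE to this one comparison.

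**Notations:** We write $[m]=\{1,\dots,m\}$, $a\vee b=\max\{a,b\}$ and $a_+=a\vee0$. Logarithms are natural. The arguments $(h,s,a)$ and $(h,s,a,s')$ are usually suppressed, and inequalities between functions are pointwise.

## 2 Preliminaries and Problem Formulation

### 2.1 Constrained Markov Decision Process

There are $S$ states, $A$ actions, a horizon $H$ and a fixed initial state $s_1$. A *model* is a family $Q$ of probability distributions $Q_h(\cdot|s,a)$ over next states. A *policy* $\pi$ is a family of distributions $\pi_h(s,\cdot)$ over actions. For a function $f$ of $(h,s,a)$, put

$$V^\pi_{f,h}(s;Q)=\mathbb E\Big[\sum_{\tau=h}^H f_\tau(s_\tau,a_\tau)\,\Big|\,s_h=s,\pi,Q\Big],\qquad V^\pi_f(Q)=V^\pi_{f,1}(s_1;Q).$$

This value is linear and monotone in $f$.

The true model is $P$. The objective cost $r$ and the constraint cost $c$ take values in $[0,1]$. A policy is *safe* if $V^\pi_c(P)\le\bar C$, and $\pi^*$ minimizes $V^\pi_r(P)$ over safe policies.

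Policies can be mixed [1]. Given $\pi'$, $\pi''$ and $\alpha\in[0,1]$, there is a policy $\pi$ with

$$V^\pi_f(P)=\alpha V^{\pi'}_f(P)+(1-\alpha)V^{\pi''}_f(P)\quad\text{for all } f. \tag{1}$$

Indeed, let $w_h$ be the corresponding mixture of the two laws of $(s_h,a_h)$, and take $\pi_h(s,\cdot)\propto w_h(s,\cdot)$, arbitrary where this vanishes. By induction on $h$, the law of $(s_h,a_h)$ under $\pi$ is $w_h$.

### 2.2 Reinforcement Learning with Safe Exploration

The learner does not know $P$, $r$ or $c$. In episode $k\in[K]$ it chooses $\pi_k$ from the history $\mathcal F_{k-1}$, runs it, and observes the trajectory and its costs. The observed costs may be exact, as in [3], or independent $[0,1]$-valued samples from fixed distributions with means $r$ and $c$. The aim is to keep every $\pi_k$ safe while controlling the regret

$$R(K)=\sum_{k=1}^K\big(V_r^{\pi_k}(P)-V_r^{\pi^*}(P)\big).$$

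**Assumption 1 (Safe baseline policy).** The learner is given $\bar C$, a policy $\pi_b$, and its cost $\bar C_b=V_c^{\pi_b}(P)$. The margin $\Delta=\bar C-\bar C_b$ satisfies $0<\Delta\le H$.

**Remark 2.** The inequality $\Delta\le H$ is also used in [3]. It can fail only if $\bar C>H$, when the constraint is vacuous. We write $\lambda=H/\Delta\ge1$.

## 3 Algorithm and Performance Guarantee

We recall DOPE with the constants of [3]. Let $n_k(h,s,a)$ count the visits to $(s,a)$ at step $h$ before episode $k$, and put $g_k=1/(n_k\vee1)$. Let $\widehat P_k,\hat r_k,\hat c_k$ be the empirical means, set to zero where $n_k=0$. With $L=\log(2SAHK/\delta)$ and $L'=2\log(6SAHK/\delta)$, the confidence radii are

$$\beta^p_k=2\sqrt{\widehat P_k(1-\widehat P_k)Lg_k}+\tfrac{14}{3}Lg_k,\qquad \bar\beta^p_k=\sum_{s'}\beta^p_k,\qquad \beta^l_k=\sqrt{L'g_k}.$$

The confidence set $\mathcal P_k$ consists of the models $Q$ with $|Q-\widehat P_k|\le\beta_k^p$. In terms of the *bonus* $b_k=\beta^l_k+H\bar\beta^p_k$, the pessimistic and optimistic costs are

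$$\bar c_k=\hat c_k+b_k,\qquad \bar r_k=\hat r_k-\lambda(b_k+2\beta^l_k). \tag{2}$$

The doubly optimistic-pessimistic (DOP) problem is

$$\min_{\pi,\ Q\in\mathcal P_k}V^\pi_{\bar r_k}(Q)\quad\text{subject to}\quad V^\pi_{\bar c_k}(Q)\le\bar C. \tag{3}$$

> **Algorithm 1 (DOPE [3]).** For $k=1,\dots,K$:
> 1. If $k\le K_o$, set $\pi_k=\pi_b$. Otherwise let $(\pi_k,P_k)$ solve (3).
> 2. Run $\pi_k$ for one episode and update the counts and estimates.

For definiteness, the algorithm plays $\pi_b$ if (3) is infeasible. With high probability this never happens.

**Theorem 3.** *Let $\delta\in(0,1)$ and run DOPE with $K_o=\lceil400S^2AH^4L^2/\Delta^2\rceil$. With probability at least $1-5\delta$, all of $\pi_1,\dots,\pi_K$ are safe and*

$$R(K)\le110\,\frac{SH^3L}{\Delta}\sqrt{AK}+10^4\,\frac{S^3AH^5L^3}{\Delta}.$$

This implies the main theorem of [3]. That theorem displays only the first term, under the convention, stated with Table 1 of [3], that polynomial terms independent of $K$ are omitted. The term dropped in the last display of its proof is $\tilde O(S^4AH^9/\Delta^2)$, which exceeds ours by a factor of at least $SH^3$ up to logarithms. Appendix C shows that an additive term is unavoidable.

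In [3], $K_o$ is specified as $\tilde O(S^2AH^4/\Delta^2)$. Our proof applies to every $K_o$ at least as large as the one above, and the initial phase contributes at most $H\sqrt{KK_o}$ to the regret.

## 4 Analysis

This section sets out the steps, and Appendices A and B prove them. We assume $\delta<1/5$, since otherwise the theorem is vacuous. Then $L>\log10>2$ and $L'=2L+\log9\le3L$.

### 4.1 Preliminaries

We measure the uncertainty that a policy meets in the true model by

$$x_k^\pi=SL\,V^\pi_{g_k}(P).$$

Since $\sum_{s'}\widehat P_k^{1/2}\le\sqrt S$ and $g_k\le1$, the bonus satisfies

$$0\le b_k\le4H\sqrt{SLg_k}+5HSLg_k\le9HSL. \tag{4}$$

By Cauchy–Schwarz, $V^\pi_{\sqrt f}\le(HV^\pi_f)^{1/2}$ for $f\ge0$. Hence

$$V^\pi_{b_k}(P)\le4H\sqrt{Hx_k^\pi}+5Hx_k^\pi. \tag{5}$$

The *good event* $G$ is the event that

$$P\in\mathcal P_k,\quad|\hat r_k-r|\le\beta^l_k,\quad|\hat c_k-c|\le\beta^l_k\quad\text{for all }k\in[K], \tag{6}$$

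$$\sum_{k=1}^Kx_k^{\pi_k}\le N:=4S^2AHL^2. \tag{7}$$

Lemma 9 shows that $\mathbb P(G)\ge1-3\delta$. The rest of the argument is deterministic and rests on the following comparison.

**Lemma 4 (One-sided comparison).** *Let $Q,Q'$ be models, $\theta\ge1$ and $0\le f\le B$. Let $d$ be a function of $(h,s,a)$ with $\sum_{s'}(Q-\theta Q')_+\le d$. Then every policy $\pi$ satisfies*

$$V^\pi_f(Q)\le\theta^H\,V^\pi_{f+HBd}(Q').$$

With $\theta=1$ it carries a cost from the true model to any plausible one. With $\theta=1+1/H$ it carries the bonus back.

**Lemma 5 (Change of model).** *On $G$, for every $k\in[K]$, $Q\in\mathcal P_k$ and policy $\pi$,*

$$V^\pi_r(P)\le V^\pi_{\hat r_k+b_k}(Q),\qquad V^\pi_c(P)\le V^\pi_{\hat c_k+b_k}(Q), \tag{8}$$

$$V^\pi_{b_k}(Q)\le11H\sqrt{Hx_k^\pi}+600H^3SL\,x_k^\pi. \tag{9}$$

### 4.2 Feasibility of the DOP Problem

The uncertainty $x_k^{\pi_b}$ is nonincreasing in $k$, and its sum over the initial phase is at most $N$. It is therefore small from then on.

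**Proposition 6.** *On $G$, the pair $(\pi_b,P)$ is feasible for (3) whenever $K_o<k\le K$.*

The argument in [3] treats the bonus itself as nonincreasing. Yu et al. [16] observed that this can fail, and proposed replacing the bonus by a monotone envelope like (4). We use the envelope only in the analysis, so the algorithm does not change.

### 4.3 Safe Exploration Guarantee

By (8), every feasible point of (3) gives a safe policy.

**Proposition 7.** *On $G$, the policy $\pi_k$ is safe for every $k\in[K]$.*

For rows of two models in $\mathcal P_k$, the triangle inequality gives an $\ell_1$ distance of $2\bar\beta_k^p$, whereas [3] uses $\bar\beta^p_k$. Lemma 4 charges only the positive part of the difference, so the published penalty suffices.

### 4.4 Regret Analysis

Mixing $\pi^*$ with $\pi_b$ until the pessimistic constraint is met shows that the optimal value of (3) is at most $V_r^{\pi^*}(P)$. Together with (8), this bounds the regret of an episode $k>K_o$ by $4\lambda V_{b_k}^{\pi_k}(P_k)$. Inequality (9) turns this into a bound in terms of $x_k^{\pi_k}$, which we sum using (7). The calculation is in Appendix B.3.

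## 5 Conclusion

Both guarantees of DOPE follow from one comparison of models, one bound on reciprocal visit counts, and the usual mixture with the baseline. The proof keeps the algorithm and its leading regret term and improves the additive term. It does not give the $H^{5/2}$ dependence that [16] obtains with different bonuses.

## Appendix A Useful Technical Results

We import two concentration inequalities. The first is Hoeffding's: the average of $n$ i.i.d. $[0,1]$-valued variables differs from its expectation by more than $t$ with probability at most $2e^{-2nt^2}$. The second is the two-sided Bernoulli case of [12, Theorem 4].

**Lemma 8 (Empirical Bernstein inequality).** *Let $\hat p$ be the average of $n\ge2$ independent Bernoulli$(p)$ variables, and let $\ell>0$. With probability at least $1-4e^{-\ell}$,*

$$|p-\hat p|\le\sqrt{\frac{2\hat p(1-\hat p)\ell}{n-1}}+\frac{7\ell}{3(n-1)}.$$

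**Lemma 9 (Good event).** $\mathbb P(G)\ge1-3\delta$.

*Proof.* Regard the observations at each $(h,s,a)$ as an i.i.d. sequence drawn in advance, with one entry revealed per visit. For (6) it then suffices to take a union bound over the sample sizes $n<K$.

*Transitions.* If $n\le4L$, the radius $\beta^p$ exceeds $1$. If $n>4L$, use Lemma 8 with $\ell=2L(n-1)/n\ge2L-\frac12$, which gives exactly the radius $\beta^p$. The total failure probability is at most $4S^2AHKe^{1/2-2L}\le\sqrt e\,\delta^2\le\delta$.

*Costs.* If $n=0$, the radius $\beta^l$ exceeds $1$. For $n\ge1$, Hoeffding's inequality gives a total failure probability of at most $4SAHKe^{-2L'}\le\delta$.

*Counts.* We use a standard exponential moment argument (compare [4]). Let $Y_k\in[0,H]$ be the sum of $g_k$ along the $k$-th trajectory, and let $\mu_k=\mathbb E[Y_k|\mathcal F_{k-1}]=V_{g_k}^{\pi_k}(P)$. Successive visits to a fixed $(h,s,a)$ contribute $1,1,\frac12,\frac13,\dots$, so $\sum_kY_k\le SAH(2+\log K)$.

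Since $e^{-y}\le1-y/2$ on $[0,1]$, we have $\mathbb E[e^{-Y_k/H}|\mathcal F_{k-1}]\le e^{-\mu_k/(2H)}$. Hence $\mathbb E\exp\big(\sum_k(\mu_k-2Y_k)/(2H)\big)\le1$. By Markov's inequality, with probability at least $1-\delta$,

$$\sum_k\mu_k\le2SAH(2+\log K)+2H\log(1/\delta)\le4SAHL.$$

Multiplying by $SL$ gives (7). ∎

**Proof of Lemma 4.** Put $W_h=V^\pi_{f,h}(\cdot\,;Q)\in[0,HB]$ and $W'_h=V^\pi_{f+HBd,h}(\cdot\,;Q')$. Write $Q_hW$ for $\sum_{s'}Q_h(s'|s,a)W(s')$. We show that $W_h\le\theta^{H+1-h}W'_h$. Both sides vanish at $h=H+1$. If the claim holds at $h+1$, then

$$f_h+Q_hW_{h+1}\le f_h+HBd_h+\theta Q'_hW_{h+1}\le\theta^{H+1-h}\big(f_h+HBd_h+Q'_hW'_{h+1}\big).$$

Averaging over $a\sim\pi_h(s,\cdot)$ gives the claim at $h$. ∎

**Proof of Lemma 5.** Both $P$ and $Q$ lie in $\mathcal P_k$, so

$$\sum_{s'}(P-Q)_+=\tfrac12\sum_{s'}|P-Q|\le\bar\beta^p_k.$$

Lemma 4 for the pair $(P,Q)$ with $\theta=B=1$ gives $V^\pi_f(P)\le V^\pi_{f+H\bar\beta^p_k}(Q)$ for $f\in\{r,c\}$. Now (8) follows from (6).

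For (9), take $\theta=1+1/H\le2$. Entrywise,

$$Q-\theta P\le(\widehat P_k+\beta^p_k)-\theta(\widehat P_k-\beta^p_k)\le6\sqrt{\widehat P_kLg_k}-\frac{\widehat P_k}{H}+14Lg_k\le23HLg_k,$$

where the last step uses $6\sqrt{pt}\le p/H+9Ht$. By (4), Lemma 4 applies to the pair $(Q,P)$ with $f=b_k$, $B=9HSL$ and $d=23HSLg_k$. It gives

$$V^\pi_{b_k}(Q)\le e\big(V^\pi_{b_k}(P)+207H^3SL\,x_k^\pi\big).$$

Substitute (5), and use $4e<11$ and $212e<600$. ∎

## Appendix B Proof of the Main Results

Throughout this appendix we work on $G$.

### B.1 Proof of Proposition 6

Let $k>K_o$. For every $j\le K_o$ we have $g_k\le g_j$ and $\pi_j=\pi_b$. So (7) gives

$$x_k^{\pi_b}\le\frac N{K_o}\le\frac{\Delta^2}{100H^3}.$$

By (6), $\bar c_k\le c+2b_k$. Using (5) and $\Delta\le H$, we obtain

$$V^{\pi_b}_{\bar c_k}(P)\le\bar C_b+8H\sqrt{Hx_k^{\pi_b}}+10Hx_k^{\pi_b}\le\bar C_b+0.8\Delta+0.1\Delta\le\bar C.\qquad∎$$

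### B.2 Proof of Proposition 7

For $k\le K_o$ the algorithm plays the safe policy $\pi_b$. For $k>K_o$, problem (3) has a solution by Proposition 6 and compactness. Then (8) gives $V_c^{\pi_k}(P)\le V_{\bar c_k}^{\pi_k}(P_k)\le\bar C$. ∎

### B.3 Proof of Theorem 3

**Lemma 10 (Optimism).** *For $K_o<k\le K$, we have $V_{\bar r_k}^{\pi_k}(P_k)\le V_r^{\pi^*}(P)$.*

*Proof.* It suffices to find a feasible pair $(\pi,P)$ with $V^\pi_{\bar r_k}(P)\le V^{\pi^*}_r(P)$. From (2), (6) and $\lambda\ge1$,

$$\bar r_k\le r,\qquad\bar r_k+\lambda\bar c_k=\hat r_k+\lambda\hat c_k-2\lambda\beta^l_k\le r+\lambda c. \tag{10}$$

If $(\pi^*,P)$ is feasible, take $\pi=\pi^*$. Otherwise $V_{\bar c_k}^{\pi_b}(P)\le\bar C<V_{\bar c_k}^{\pi^*}(P)$ by Proposition 6. By (1), some mixture $\pi$, with weight $\alpha$ on $\pi_b$ and $1-\alpha$ on $\pi^*$, has $V^\pi_{\bar c_k}(P)=\bar C$. Then $(\pi,P)$ is feasible, and (10) gives

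$$V^\pi_{\bar r_k}(P)\le V^\pi_r(P)+\lambda\big(V^\pi_c(P)-\bar C\big)\le V_r^{\pi^*}(P)+\alpha H-\lambda\alpha\Delta=V_r^{\pi^*}(P).\qquad∎$$

**Proof of Theorem 3.** Lemma 9 gives the probability bound, and Proposition 7 gives safety.

By (2), $\hat r_k+b_k\le\bar r_k+4\lambda b_k$, because $\beta^l_k\le b_k$ and $\lambda\ge1$. For $k>K_o$, inequality (8) and Lemma 10 therefore give

$$V_r^{\pi_k}(P)\le V_{\bar r_k}^{\pi_k}(P_k)+4\lambda V_{b_k}^{\pi_k}(P_k)\le V_r^{\pi^*}(P)+4\lambda V_{b_k}^{\pi_k}(P_k).$$

The initial phase contributes at most $H\min\{K,K_o\}\le H\sqrt{KK_o}$ to the regret. Applying (9) to the remaining episodes, and summing with Cauchy–Schwarz and (7), we get

$$R(K)\le H\sqrt{KK_o}+4\lambda\big(11H\sqrt{HKN}+600H^3SLN\big).$$

Finally, $N=4S^2AHL^2$ and $K_o\le21^2S^2AH^4L^2/\Delta^2$, so

$$R(K)\le(21+88)\frac{SH^3L}{\Delta}\sqrt{AK}+9600\,\frac{S^3AH^5L^3}{\Delta}.\qquad∎$$

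## Appendix C The Additive Term Is Necessary

This appendix is not used in the proof of Theorem 3. It shows that the guarantee of [3] has to be read with an additive term.

**Proposition 11.** *Fix $\delta<1/5$. For every $S\ge256$ there is an instance with $A=2$, $H=3$ and $\Delta=\frac12$ on which DOPE, run for $K=S^3$ episodes, has $R(K)\ge S^3/4$ on $G$.*

For these parameters the leading term of Theorem 3 is $\tilde O(S^{5/2})$. So the additive term cannot be removed, and its exponent of $S$ cannot be lowered.

*Proof.* The actions are $0$ and $1$. At step 1, action $a$ has costs $r=1-a$ and $c=a$, and the next state is uniform. At steps 2 and 3 both costs are zero, and the next state is uniform on two fixed states $y,z$. Let $\bar C=\frac12$ and let $\pi_b$ always play $0$, so that $\lambda=6$.

A policy that first plays action $1$ with probability $p$ has $V_r=1-p$ and $V_c=p$ under every model. Its regret is $\frac12-p$. The baseline has $p=0$, so it suffices to show that $\pi_k$ has $p\le\frac14$ for every $k>K_o$.

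*Claim 1: Some $Q\in\mathcal P_k$ has $V^{\pi_b}_{\bar c_k}(Q)=\frac12$.*

At least half of the states $s$ have $n_k(2,s,0)\le2S^2$. For each such $s$, we show that the confidence set allows a row $Q_2(\cdot|s,0)$ with mass $S^{-2}$ on every state outside $\{y,z\}$.

If the count is zero, every row is allowed. Otherwise all radii in the row are at least $S^{-2}$. The common radius at $y$ and $z$ is at least $1/S$. This follows from (6) if their empirical frequencies differ from $\frac12$ by at least $\frac14$. If they do not, the variance term alone is at least $\sqrt{3L/8}/S\ge1/S$. We may thus start from the empirical row and take the required mass from the more frequent of $y$ and $z$.

Replace these rows of $P$ to obtain $Q'\in\mathcal P_k$. States outside $\{y,z\}$ are never visited at step 3, so $\bar c_k\ge14SL$ there. Hence

$$V^{\pi_b}_{\bar c_k}(Q')\ge\frac12\cdot\frac{S-2}{S^2}\cdot14SL>\frac12.$$

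By Proposition 6, $V^{\pi_b}_{\bar c_k}(P)\le\frac12$. The claim follows by continuity along the segment from $P$ to $Q'$, which lies in $\mathcal P_k$.

*Claim 2: The policy $\pi_k$ has $p\le\frac14$.*

By (10), the feasible pair of Claim 1 has objective value at most $1-6\cdot\frac12=-2$.

Since $\bar c_k\ge14SLg_k$, feasibility of $(\pi_k,P_k)$ gives $V_{g_k}^{\pi_k}(P_k)\le1/(28SL)$. Cauchy–Schwarz and $L'\le3L$ then give $V_{\beta^l_k}^{\pi_k}(P_k)\le S^{-1/2}$. By (6) and the identity in (10), $\bar r_k+6\bar c_k\ge r+6c-19\beta^l_k$. Optimality of $(\pi_k,P_k)$ now yields

$$-2\ge V^{\pi_k}_{\bar r_k}(P_k)\ge1+5p-19S^{-1/2}-3.$$

Thus $p\le19/(5\sqrt S)<\frac14$. ∎
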